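# How many dual vectors does an integer program need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasserre's duality attaches $|\det B|$ complex dual vectors to each basis $B$ of an integer program $\min\{c'x\mid Ax=b,\ x\in\mathbf N^n\}$. Those of the optimal basis determine the optimum when $b$ is deep in its cone. We ask how many are needed for an arbitrary $b$, viewing them as joint eigenvalues of commuting matrices in a dual problem with Euclidean operator norm constraints. Let $A$ have a fixed number $m$ of independent rows and maximal minors bounded by $D$, and let the optimum be finite. In the worst case, $\Theta(D^{m+1})$ dual vectors are necessary and sufficient to close the duality gap. Suppose instead that a gap $q\kappa$ is allowed, where $0\le q\le D$ and $\kappa$ is the least exact penalty for the sign constraints of a basis. The answer is then $\Theta(D^{m+1}/(1+q)^m)$. Lagrangian group relaxations, a special case of this dual, still need order $\Theta(D^{m+1})$ when $q$ is a small constant times $D$.

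**Key words:** Integer programming, duality, group relaxations, commuting matrices

## 1 Introduction

The optimum of a linear program is certified by one dual vector $\lambda\in\mathbf R^m$. Lasserre [12] argues from the **Z**-transform that the integer counterpart of $\lambda$ is a family of $|\det B|$ complex vectors $e^{\lambda+2i\pi\theta}$, where $B$ is the optimal basis. He recovers the integer optimum from this family for large $b$, and suggests looking for an explicit dual optimization problem in such variables. Our question is how large the family must be when $b$ is arbitrary.

The nearest earlier results concern finite groups. Gomory's relaxation [9] has order $|\det B|$, but need not be exact. Bell [3] and Bell and Shapiro [4] close its Lagrangian gap by enlarging the group. Eisenbrand and Rothvoss [7] show that the value function is convex extensible on the residue classes of a modulus depending only on $A$. For entries bounded by $\Delta$, Ligthart [15] obtains the modulus $2^{O((\sqrt m\Delta)^m)}$. These moduli serve all $b$ and $c$ at once, but the resulting groups are exponentially large in $\Delta^m$. Our group depends on $b$ and $c$ and, for fixed $m$, has order $O(\Delta^{m(m+1)})$. Our main concern, however, is with dual solutions that do not come from groups.

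Subadditive duality [17] places no finite-dimensional structure on the price function. A dual in a single complex vector is studied in [13], but its objective still involves an optimization over $\mathbf N^n$. To our knowledge, the dual below and the size of its solutions have not been studied.

### 1.1 Preliminaries

Throughout, $A\in\mathbf Z^{m\times n}$ has rank $m$ and columns $A_j$, and its $m\times m$ minors are at most $D$ in absolute value. For $b\in\mathbf Z^m$ and $c\in\mathbf R^n$, consider

$$\mathbf P_d:\qquad f_d(b):=\min\{c'x\mid Ax=b,\ x\in\mathbf N^n\}.$$

Except in Corollary 1, we assume that $f_d(b)$ is finite. Replacing $(c,z)$ by $(-c,1/z)$ gives the maximization convention of [12].

We write $|x|$ for the $\ell_1$ norm, $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_1$ for the trace norm. The letters $C$ and $\alpha$ denote positive constants that depend only on $m$ and may change from line to line. The same holds for the constants in $O(\cdot)$ and $\Theta(\cdot)$ below.

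For a basis $\sigma$, let $\kappa_\sigma\ge0$ be the least number such that

$$f_d(b+A_\sigma k)\ge f_d(b)+c_\sigma'k-\kappa_\sigma|k|\qquad\forall k\in\mathbf N^m. \tag{1}$$

Thus the optimum is unchanged if the basic variables may become negative at a penalty of $\kappa_\sigma$ per unit. This number is finite (Section 6.1), and it vanishes exactly when Gomory's relaxation at $\sigma$ is exact. Put $\kappa:=\min_\sigma\kappa_\sigma$.

### 1.2 Summary of content

(a) We replace the scalars $z_k=e^{\lambda_k}$ in the dual linear program by commuting $N\times N$ matrices. The gap closes with $N\le CD^{m+1}$, whatever $n$, $b$ and $c$ are. This also gives a discrete Farkas lemma.

(b) For $1\le q\le D$, a gap of at most $q\kappa$ is attained with $N\le CD^{m+1}/q^m$.

(c) For each $m$, one family of programs shows that both orders are optimal among all commuting matrices. On this family, groups of order below $\alpha D^{m+1}$ leave a gap proportional to $D$, which general matrices of order $O(D)$ can halve.

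## 2 A dual problem in matrix variables

### 2.1 The problem $\mathbf P_d^*$

Let $Z=(Z_1,\dots,Z_m)$ be commuting invertible complex $N\times N$ matrices, and write $Z^y=Z_1^{y_1}\cdots Z_m^{y_m}$. Define

$$\mathbf P_d^*:\qquad \max_{r>0,\ Z}\ \Big\{\tfrac1r\ln\|Z^b\|\ \Big|\ \|Z^{A_j}\|\le e^{rc_j},\quad j=1,\dots,n\Big\}.$$

We call a feasible pair $(r,Z)$ a *solution of order* $N$. Its *dual vectors* are the $N$ joint eigenvalues of $Z$, counted with multiplicity. Its *gap* is $f_d(b)-r^{-1}\ln\|Z^b\|$, which is nonnegative because $\|Z^{Ax}\|\le e^{rc'x}$ for $x\in\mathbf N^n$.

For $N=1$, the substitution $\lambda_k=r^{-1}\ln|z_k|$ gives the dual linear program. In general, the constraints are $n$ matrix inequalities. If $Z$ has an eigenbasis with dual vectors $z(g)$ and Gram matrix $X$, they read

$$\Big[\big(e^{2rc_j}-z(g)^{A_j}\,\overline{z(h)^{A_j}}\big)X_{gh}\Big]_{g,h}\succeq0 .$$

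Conditions of this form, and the idea of testing scalar inequalities on commuting matrices, are familiar from Pick interpolation [1].

### 2.2 Group solutions

Let $L\subseteq\mathbf Z^m$ be a lattice of finite index, let $G=\mathbf Z^m/L$, and let $A'\lambda\le c$. Suppose that $u:G\to\mathbf R$ satisfies

$$u(y+A_j)-u(y)\le c_j-\lambda'A_j\qquad\forall y,j. \tag{2}$$

On functions $p:G\to\mathbf C$, put

$$\|p\|^2=\sum_{y\in G}e^{2ru(y)}|p(y)|^2,\qquad (Z^ap)(y)=e^{r\lambda'a}p(y-a). \tag{3}$$

Then $r^{-1}\ln\|Z^a\|=\lambda'a+\max_y[u(y+a)-u(y)]$. Hence, for every $r>0$, this is a solution of order $|G|$. We call it a *group solution*. Such solutions reproduce the Lagrangian group bounds of [3, 4].

**Lemma 1.** *The best value of a group solution with given $L$ and $\lambda$ is*

$$\inf_{l\in L}\{f_d(b+l)-\lambda'l\}. \tag{4}$$

*Some $u$ satisfying (2) has $\lambda'b+u(b)-u(0)$ equal to this value.*

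*Proof.* For $l\in L$ we have $Z^l=e^{r\lambda'l}I$, so weak duality at $b+l$ gives the upper bound. For attainment, let

$$u_0(y)=\inf\{(c-A'\lambda)'x\mid x\in\mathbf N^n,\ Ax\in y+L\}$$

and take $u=\min(u_0,u_0(b))$. ∎

The dual vectors of (3) are $e^{r\lambda+2i\pi\theta}$ with $\theta\in L^*/\mathbf Z^m$. For $L=A_\sigma\mathbf Z^m$ and $A_\sigma'\lambda=c_\sigma$, they are the vectors of [12, (2.28)] for the cost $rc$.

## 3 Strong duality and a Farkas lemma

**Theorem 1.** *For every $r>0$, the problem $\mathbf P_d^*$ has a group solution with zero gap and order at most $CD^{m+1}$.*

The proof is in Section 6.2.

**Corollary 1.** *For each $b\in\mathbf Z^m$, exactly one of the following holds.*

(i) *$Ax=b$ for some $x\in\mathbf N^n$.*

(ii) *There are commuting invertible matrices of order at most $CD^{m+1}$ with $\|Z^{A_j}\|\le1$ for all $j$ and $\|Z^b\|>1$.*

*Proof.* The two statements are incompatible by submultiplicativity. Suppose that (i) fails. If $b\in A\mathbf Z^n$, apply Theorem 1 to $[A,-A]$, with cost $0$ on the first block and $1$ on the second. Otherwise choose a character $\chi$ of $\mathbf Z^m/A\mathbf Z^n$ with $\chi(b)\ne1$, and take

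$$Z^y=\begin{pmatrix}1&\chi(y)-1\\0&\chi(y)\end{pmatrix}.\qquad∎$$

*Remark 1.* For nonnegative $A$ and $b$, Lasserre certifies (i) by an identity $z^b-1=\sum_jQ_j(z)(z^{A_j}-1)$ with coefficients $Q_{ja}\ge0$. Substitute the map $X\mapsto Z_k^*XZ_k$ for $z_k$ and apply both sides to $I$. This gives

$$(Z^b)^*Z^b-I=\sum_{j,a}Q_{ja}\,(Z^a)^*\big[(Z^{A_j})^*Z^{A_j}-I\big]Z^a .$$

Scalar substitutions yield only the continuous Farkas condition. By Corollary 1, matrix substitutions of bounded order detect every infeasible $b$.

## 4 The number of dual vectors

### 4.1 Solutions of smaller order

**Theorem 2.** *Let $1\le q\le D$. For all sufficiently small $r>0$, the problem $\mathbf P_d^*$ has a solution with gap at most $q\kappa$ and order at most $CD^{m+1}/q^m$.*

The proof is in Section 6.3. It keeps only some characters of the group in Theorem 1. For large $q$, the retained phases cluster, up to a common translation, around the $|\det A_\sigma|$ phases of [12] for a basis with $\kappa_\sigma=\kappa$.

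This is a spectral truncation in the sense of [5, 14], where kernels of Fejér type play a similar role. A related idea is the use of a few dual lattice vectors to certify that a point is far from a lattice [2].

### 4.2 Lower bounds

**Theorem 3.** *For every $m\ge1$ and every even $M\ge2$, there is a program with integer data, $m$ rows, at most $C$ columns, maximal minors bounded by $CM$, and $\kappa\le C$, such that:*

(i) *every group solution of order at most $\alpha M^{m+1}$ has gap at least $\alpha M$;*

(ii) *for $1\le\eta\le M^2$ and every $r>0$, every solution with gap at most $\eta$ has order at least $\alpha M^{m+1}/\eta^m$.*

*There is also a program with $A\in\mathbf N^{m\times n}$ and maximal minors bounded by $CM$ for which every solution with zero gap has order at least $\alpha M^{m+1}$.*

The proof is in Section 6.4. Like Pták's argument on powers of a contraction [16], it starts from a vector at which a norm is attained.

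### 4.3 Comparing matrices and groups

Let $N(m,D,q)$ be the least $N$ such that every program as in Section 1.1 has a solution of order at most $N$ and gap at most $q\kappa$. Define $N_{\rm gr}(m,D,q)$ in the same way for group solutions.

**Corollary 2.** *For fixed $m$,*

$$N(m,D,q)=\Theta\!\left(\frac{D^{m+1}}{(1+q)^m}\right)\quad(0\le q\le D),$$

$$N_{\rm gr}(m,D,q)=\Theta(D^{m+1})\quad(0\le q\le\alpha D).$$

*Proof.* Theorems 1 and 2 give the upper bounds. The lower bounds are trivial for bounded $D$. For large $D$, apply Theorem 3 with the largest even $M$ satisfying $CM\le D$, and with $\eta=1+Cq\le M^2$. ∎

The worst-case orders are collected below, where $\beta>0$ is a sufficiently small constant.

| Problem | Groups | All commuting matrices |
|---|---|---|
| Linear program | $1$ | $1$ |
| Integer program with $\kappa=0$ | at most $D$ | at most $D$ |
| Integer program, gap $\beta D\kappa$ | $\Theta(D^{m+1})$ | $\Theta(D/\beta^m)$ |
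| Integer program, zero gap | $\Theta(D^{m+1})$ | $\Theta(D^{m+1})$ |

## 5 Conclusion

The complex dual vectors of [12] form the spectrum of a matrix dual solution. For arbitrary $b$, their number must grow from $D$ to $D^{m+1}$ in the worst case. Between these orders, the worst-case gap is $\Theta(D(D/N)^{1/m})$ in units of $\kappa$, a rate that groups cannot attain.

We have not optimized the dependence on $m$, and we make no claim about the cost of finding the solutions. Theorem 3 concerns optimization only, and we do not know the optimal order in Corollary 1.

## 6 Proofs

### 6.1 Two preliminary facts

*Finiteness of $\kappa_\sigma$.* By Gordan's lemma, the integer pairs $(g,k)$ with $Ag=A_\sigma k$, $k\ge0$ and $g$ in a given orthant form a finitely generated monoid. Let $x^*$ be optimal for $\mathbf P_d$, and let $x\in\mathbf N^n$ satisfy $Ax=b+A_\sigma k$. Write $(x-x^*,k)$ as a sum of generators. A summand $(g,0)$ has $x^*+g\ge0$, hence $c'g\ge0$. There are at most $|k|$ other summands, and they come from a finite set. This proves (1) with a finite constant.

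Fix $\sigma$ with $\kappa_\sigma=\kappa$. In Sections 6.2 and 6.3, we **append the columns $-A_j$ with costs $\kappa-c_j$, for $j\in\sigma$**, and keep the same notation. By (1), the value $f_d(b)$ is unchanged, and so is the bound $D$. Every dual solution of the enlarged program is one of the original program.

Let $B$ be a basis matrix of largest absolute determinant, and put $\|y\|_B=|B^{-1}y|_\infty$. By Cramer's rule, $\|A_j\|_B\le1$ for all $j$. The next lemma is a standard proximity argument [6, 8, 10].

**Lemma 2.** *Let $P=(4m+4)^mD$. Suppose that $z\in\mathbf R^n$ satisfies $Az=0$ and has at most $m+1$ noninteger entries. Then there is $g\in\mathbf Z^n$ with $Ag=0$ and $|z-g|\le P$ such that each $g_j$ lies between $0$ and $z_j$.*

*Proof.* Among integer kernel vectors lying coordinatewise between $0$ and $z$, choose $g$ with $|g|$ maximal. Split $A(z-g)=0$ into whole terms $\operatorname{sign}(z_j)A_j$ and at most $m+1$ fractional terms. All terms have norm at most $1$. The Steinitz lemma [11] orders them so that every partial sum has norm at most $m$.

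Delete the fractional terms. The remaining partial sums, including the empty one, are integer vectors of norm at most $2m+1$. They are distinct, since a repetition would allow $g$ to be enlarged. Each coset of $B\mathbf Z^m$ contains at most $(4m+3)^m$ such vectors. Hence $|z-g|\le(4m+3)^mD+m\le P$. ∎

### 6.2 Proof of Theorem 1

Put $R=(m+1)P$. We choose independent columns $a_s=A_{j_s}$ for $s=1,\dots,m$. Let $V_s$ and $\Lambda_s$ be the real and integer spans of $a_1,\dots,a_s$, with $V_0=\Lambda_0=\{0\}$, and let $J_s=\{j\mid A_j\notin V_{s-1}\}$.

**Step 1: choice of the columns and the multiplier.** Let $x^0$ and $\lambda^0$ be optimal for the linear relaxation and its dual, and let $t_0=0$. Writing $c^s=c-A'\lambda^s$, we construct $\lambda^s,t_s,x^s$ with the following properties.

* $\lambda^s-\lambda^{s-1}\perp V_{s-1}$ and $t_s\ge t_{s-1}$.
* $c^s\ge0$, and $c_j^s\ge t_s$ for $j\in J_s$.
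* $x^s\ge0$ and $Ax^s\in b+V_{s-1}$. The support of $x^s$ consists of at most $m-s+2$ indices $j\in J_s$, all with $c_j^s=t_s$.
* $|x^s|\ge R$, with equality if $t_s>0$.

Consider the linear program

$$\min\Big\{\sum_{j\in J_s}(c_j^{s-1}-t_{s-1})x_j\ \Big|\ x\in\mathbf R_+^{J_s},\ Ax\in b+V_{s-1},\ |x|\ge R\Big\}.$$

Its costs are nonnegative. The restriction $y$ of $x^{s-1}$ to $J_s$ has cost zero and satisfies $Ay\in b+V_{s-1}$. Adding to $y$ a large multiple of a pair of opposite columns outside $V_{s-1}$ gives a feasible point.

Let $\zeta\perp V_{s-1}$ and $\tau\ge0$ be optimal multipliers, and set $\lambda^s=\lambda^{s-1}+\zeta$ and $t_s=t_{s-1}+\tau$. Dual feasibility gives the second property. Complementary slackness gives the third for any optimal vertex $x^s$.

If $\tau>0$, every optimal point has $|x|=R$. If $t_{s-1}>0$, then $|y|\le R$, and moving an optimal point towards $y$ gives an optimal point with $|x|=R$. In either case some optimal vertex has $|x|=R$, and we take it as $x^s$. Finally, choose $j_s$ with $x^s_{j_s}\ge R/(m+1)=P$.

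**Step 2: growth along $a_s$.** Put $\lambda=\lambda^m$, which agrees with $\lambda^s$ on $V_s$. Define

$$\phi(l)=f_d(b+l)-f_d(b)-\lambda'l,\qquad \mu_s=\inf_{\Lambda_s}\phi.$$

Let $\delta_s\in(0,1]$ be the $\|\cdot\|_B$-distance from $a_s$ to $V_{s-1}$. We claim that

$$\phi(l)\ge\mu_{s-1}+t_s(|k|\delta_s-3R)\qquad\text{for }k\in\mathbf Z,\ l\in ka_s+\Lambda_{s-1}. \tag{5}$$

Let $v\in\mathbf N^n$ satisfy $Av=b+l$, and put $\tilde v=v-ke_{j_s}$. By giving real values to the coordinates $j_1,\dots,j_{s-1}$, extend $x^s$ to a vector $\bar x$ with $A\bar x=A\tilde v$. It has at most $m+1$ nonzero entries. Lemma 2, applied to $\bar x-\tilde v$, gives an integer vector $x$ lying coordinatewise between $\tilde v$ and $\bar x$, with $Ax=A\tilde v$ and $|x-\bar x|\le P$.

In particular $x_{j_s}\ge0$. Now set the coordinates $j_1,\dots,j_{s-1}$ of $x$ to zero. Then $x\in\mathbf N^n$ and $Ax\in b+\Lambda_{s-1}$, and $x_j\le v_j$ outside the support of $x^s$. The vector $c^s-t_s1_{J_s}$ is nonnegative and vanishes on that support. Therefore

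$$(c^s)'(v-x)\ge t_s\Big(\sum_{j\in J_s}v_j-\sum_{j\in J_s}x_j\Big).$$

If $t_s>0$, the second sum is at most $R+P$. The first is at least $|k|\delta_s-R$, because $ka_s\in A(v-x^s)+V_{s-1}$. In all cases, then, the right side is at least $t_s(|k|\delta_s-3R)$.

For both $w=v$ and $w=x$ we have $c'w-\lambda'(Aw-b)=(c^s)'w+(\lambda^s)'b$. Minimizing over $v$ proves (5).

**Step 3: the lattice.** By (5), $\mu_s\ge\mu_{s-1}-3Rt_s$. Since $\mu_0=0$ and the $t_s$ are nondecreasing, (5) gives

$$\phi(l)\ge t_s(|k|\delta_s-3mR).$$

Let $p_s=\lceil3mR/\delta_s\rceil$ and $L=\bigoplus_s\mathbf Zp_sa_s$. The last nonzero coordinate of any $l\in L\setminus\{0\}$ in the basis $(a_s)$ shows that

$$\phi(l)\ge0\qquad\text{and}\qquad\|l\|_B\ge3mR>D. \tag{6}$$

By Lemma 1, the pair $(L,\lambda)$ gives zero gap.

Subtracting a vector of $V_{s-1}$ from each $a_s$ reduces its norm to $\delta_s$ without changing the determinant. Hadamard's inequality, in the basis $B$, now gives

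$$|\mathbf Z^m/L|\le m^{m/2}D\prod_sp_s\delta_s\le m^{m/2}D(4mR)^m=CD^{m+1}.\qquad∎$$

### 6.3 Proof of Theorem 2

For $q<m$, use Theorem 1. If $\kappa=0$, any dual feasible $\lambda$ of the enlarged program has $A_\sigma'\lambda=c_\sigma$, and $f_d(b+l)=f_d(b)+\lambda'l$ for $l\in A_\sigma\mathbf Z^m$. Lemma 1 then gives zero gap with order $|\det A_\sigma|\le D$. We may thus assume that $\kappa>0$ and $T:=q/m\ge1$.

Take $L$ and $\lambda$ from Section 6.2 and $u$ from Lemma 1. Put $F(y)=\lambda'b+u(y+b)-u(y)$, so that $F(0)=f_d(b)$. For $j\in\sigma$, inequality (2) for $\pm A_j$ confines $u(y+A_j)-u(y)$ to an interval of length $\kappa$. Hence

$$F(A_\sigma k)\ge f_d(b)-\kappa|k|\qquad\forall k\in\mathbf Z^m. \tag{7}$$

Let $w$ be the $1$-periodic function equal to $\sqrt{2T}\cos(\pi Tt)$ for $|t|\le1/(2T)$ and to zero on the rest of the period. Its Fourier coefficients $w_k$ are absolutely summable. Parseval's identity gives $\sum|w_k|^2=1$ and $\sum k^2|w_k|^2=T^2/4$, so $\sum|k||w_k|^2\le T/2$.

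For $k\in\mathbf Z^m$ write $w_k=\prod_jw_{k_j}$. For $\omega\in[0,1]^m$ define

$$p_\omega(y)=\sum_{k:\ A_\sigma k\in y+L}w_ke^{2i\pi\omega'k},\qquad y\in G.$$

By orthogonality and (7),

$$\int\sum_y|p_\omega(y)|^2d\omega=1,\qquad\int\sum_y|p_\omega(y)|^2F(y)\,d\omega\ge f_d(b)-\frac{\kappa q}2 .$$

So for some $\omega$, the function $p=p_\omega$ is nonzero and satisfies

$$\lim_{r\to0}\frac1r\ln\frac{\|Z^bp\|}{\|p\|}=\frac{\sum_y|p(y)|^2F(y)}{\sum_y|p(y)|^2}\ge f_d(b)-\frac{\kappa q}2 .$$

Restrict (3) to the span of the characters that occur in $p$. This subspace is invariant, so the restriction is a solution. Its gap is at most $\kappa q$ for small $r$.

It remains to bound its order $N$. The Fourier transform of $p$ at $\theta\in L^*/\mathbf Z^m$ is $\prod_{j\in\sigma}w(\omega_j-\theta'A_j)$. Fix $\theta_0$ in its support. For every $\theta$ in the support and every $j\in\sigma$, the number $(\theta-\theta_0)'A_j$ is within $1/T$ of an integer.

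Let $Y=\{A_\sigma k\mid k\in\mathbf N^m,\ |k|_\infty\le T/(6m)\}$. It has at least $(T/6m)^m$ elements, and they are distinct modulo $L$ by (6). For $y\in Y$ and $\theta$ in the support, $\cos2\pi(\theta-\theta_0)'y\ge1/2$. Parseval's identity for the indicator of $Y$ gives $N|Y|^2/4\le|G||Y|$. Thus $N\le CD^{m+1}/q^m$. ∎

### 6.4 Proof of Theorem 3

**Step 1: the program.** We work in $\mathbf Z^{m+1}$, with unit vectors $e_0,\dots,e_m$. Let $K=M^2$ and $Q=(m+4)^2M$. For $\nu\in\{-1,1,2,\dots,m+2\}$ put

$$\gamma_\nu=(2\nu,-\nu^2,\nu^3,\dots,\nu^{m+1}),\qquad g_\nu=\gamma_\nu+\operatorname{sign}(\nu)Ke_0,\qquad\xi^\nu=M(\nu e_0+e_1),$$

where $\gamma_\nu=(2\nu,-\nu^2)$ if $m=1$. Define

$$h(\xi)=K|\xi_0|+\max\big(0,\max_\nu\gamma_\nu'\xi\big),\qquad\Pi\xi=(2\xi_0+2Q\xi_1,\xi_2,\dots,\xi_m).$$

The function $h$ is nonnegative and sublinear. We have $\gamma_\mu'(\nu e_0+e_1)=\nu^2-(\mu-\nu)^2$. Hence there is a rational polyhedral cone $\mathcal C_\nu$, independent of $M$, which has $\nu e_0+e_1$ in its interior and on which $h(\xi)=g_\nu'\xi$. We take it inside $\{|\xi|_\infty\le(m+3)\xi_1\}$.

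Let $\mathcal G$ consist of $\pm e_0,\dots,\pm e_m$ and finitely many nonzero generators of each monoid $\mathcal C_\nu\cap\mathbf Z^{m+1}$. Put $E=3\max_\nu h(\xi^\nu)$ and $b=(1+2Q(M+1),0,\dots,0)$. The program has

* *even* columns $\Pi a$ with cost $h(a)$, for $a\in\mathcal G$;
* *odd* columns $b-\Pi\xi^\nu=(1+2Q-2\nu M,0,\dots,0)$ with cost $E-h(\xi^\nu)$.

The entries are $O(M)$ in the first row and $O(1)$ elsewhere, so the minors are at most $CM$. The basis $\Pi e_1,\dots,\Pi e_m$ gives $\kappa\le\max_{j\ge1}[h(e_j)+h(-e_j)]\le C$.

We check that $f_d(b)=E$. Each $\nu$ gives a feasible point of cost $E$. Parity forces the use of an odd column, and two odd columns already cost more than $E$. If the only odd column used is the one indexed by $\nu$, the elements of $\mathcal G$ used sum to $\xi^\nu+k(Qe_0-e_1)$ for some $k\in\mathbf Z$. Their cost is at least the value of $h$ at this point. For $k\ne0$, that value is at least $K(Q-(m+2)M)\ge h(\xi^\nu)$. So no feasible point costs less than $E$.

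Put $|l|_K=\max(K|l_0|,|l_1|,\dots,|l_m|)$. There are $\varepsilon\in(0,1)$ and $\bar t\in\mathbf R^{m+1}$, depending only on $m$, such that

$$\tfrac12\xi^\nu+l\in\mathcal C_\nu\quad\text{whenever }|l|_\infty\le\varepsilon M, \tag{8}$$

$$\operatorname{conv}\{g_\nu\}\supseteq\bar t+[-\varepsilon K,\varepsilon K]\times[-\varepsilon,\varepsilon]^m. \tag{9}$$

Property (8) follows from the choice of $\mathcal C_\nu$. For (9), the simplex $\Sigma=\operatorname{conv}(\gamma_1,\dots,\gamma_{m+2})$ has full dimension by the Vandermonde determinant. For $|\vartheta|\le1$, the left side of (9) contains

$$\vartheta Ke_0+\Big[\tfrac{1+\vartheta}2\Sigma+\tfrac{1-\vartheta}2\gamma_{-1}\Big].$$

For small $|\vartheta|$, the set in brackets contains a fixed cube. This proves (9), which in turn gives

$$\min_\nu(g_\nu-\bar t)'l\le-\varepsilon|l|_K. \tag{10}$$

Let $U=\{0,\dots,\lfloor\varepsilon M\rfloor\}^{m+1}$, so that $|U|>(\varepsilon M)^{m+1}$.

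**Step 2: group solutions.** If $|\mathbf Z^m/L|<|U|$, the pigeonhole principle gives $l\neq0$ with $\Pi l\in L$ and $|l|_\infty\le\varepsilon M$. Passing to a multiple, we may also assume $|l|_\infty\ge\varepsilon M/2$. By (8), $\xi^\nu\pm l\in\mathcal C_\nu$, so (10) gives

$$f_d(b\pm\Pi l)\le E+\min_\nu(\pm g_\nu'l)\le E\pm\bar t'l-\varepsilon^2M/2 .$$

Averaging the two corresponding terms of (4) proves (i).

**Step 3: a matrix of rank at most $N$.** Let $(r,Z)$ be any solution of order $N$ and gap at most $\eta$, where for now $\eta\ge0$. Put $Y=e^{-rE}Z^b$ and $\beta=\|Y\|\ge e^{-r\eta}$. Choose a unit vector $v$ with $Y^*Yv=\beta^2v$, and let $\psi(l)=\langle Z^{\Pi l}v,v\rangle$. For $W\subseteq U$ and $t\in\mathbf C^{m+1}$ define

$$\Psi_W(t)=\big[e^{-rt'(x-y)}\psi(x-y)\big]_{x,y\in W}.$$

This matrix has unit diagonal and rank at most $N$. It is unchanged when $W$ is translated.

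Fix $\nu$ and put $T^l=e^{-rg_\nu'l}Z^{\Pi l}$. The constraints make $T^l$ a contraction for every integer $l\in\mathcal C_\nu$. The odd column makes $YT^{-\xi^\nu}$ a contraction. Thus, by (8), both $T^x$ and $YT^{-x}$ are contractions for $x\in\frac12\xi^\nu+U$. For these $x$, set

$$v_x=T^xv,\qquad w_x=(T^{-x})^*v=\beta^{-2}(YT^{-x})^*Yv.$$

Then

$$e^{-r\eta}\le\|v_x\|\le1,\qquad\|w_x\|\le e^{r\eta},\qquad\Psi_W(g_\nu)=[\langle v_x,w_y\rangle]_{x,y\in\frac12\xi^\nu+W}. \tag{11}$$

Since $\langle v_x,w_x\rangle=1$, we also have

$$\|w_x-v_x\|^2\le e^{2r\eta}-1. \tag{12}$$

Suppose first that $\eta=0$. Then $w_x=v_x$, so every $\Psi_U(g_\nu)$ is Hermitian. This means that $\psi(l)=e^{2rg_\nu'l}\,\overline{\psi(-l)}$ for all $\nu$ and all $l\in U-U$. For $l\neq0$, the number $g_\nu'l$ is not constant in $\nu$, by (9). Hence $\psi(l)=0$, so $\Psi_U=I$ and $N\ge|U|$.

This argument did not use the columns $\pm\Pi e_j$. If they are deleted, every column has a positive first entry. Adding multiples of the first row to the others then makes $A$ nonnegative. This preserves the maximal minors and amounts to an invertible monomial substitution in $Z$. The last assertion of the theorem follows.

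From now on we keep all columns and assume $1\le\eta\le K$. The columns $\pm\Pi e_j$ give

$$\|T^l\|\le e^{Cr|l|_K}\qquad\forall l\in\mathbf Z^{m+1}. \tag{13}$$

**Step 4: the matrix is nearly Hermitian.** Assume $r\eta\le1$. Let $\rho\ge\eta$, and let $W\subseteq U$ have $|\cdot|_K$-diameter at most $\rho$. We claim that

$$\|\Psi_W(t)-\Psi_W(t)^*\|_1\le Cr\sqrt{\eta\rho}\,|W|\qquad\text{if }\operatorname{Re}t\in\operatorname{conv}\{g_\nu\}. \tag{14}$$

First take $t=g_\nu$. The matrix $[\langle v_x,v_y\rangle]$ is Hermitian, so it suffices to bound $[\langle v_x,w_y-v_y\rangle]$. We use the inequality

$$\|[\langle a_x,b_y\rangle]\|_1\le|W|\max_x\|a_x\|\max_y\|b_y\|.$$

If $r\rho\ge1$, the required bound follows from (12).

If $r\rho<1$, put $H_y=(T^{-y})^*T^{-y}-I\succeq0$. Then

$$w_y-v_y=H_yv_y,\qquad\langle H_yv_y,v_y\rangle=1-\|v_y\|^2\le2r\eta.$$

Fix $y_0\in\frac12\xi^\nu+W$ and let $H=e^{2Cr\rho}(I+H_{y_0})-I\succ0$, with $C$ as in (13). By (13), for all $x,y\in\frac12\xi^\nu+W$ we have $H_y\preceq H$ and

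$$\langle Hv_x,v_x\rangle=e^{2Cr\rho}\|T^{x-y_0}v\|^2-\|v_x\|^2\le e^{4Cr\rho}-e^{-2r\eta}=O(r\rho).$$

Now write

$$\langle v_x,w_y-v_y\rangle=\langle H^{1/2}v_x,\ H^{-1/2}H_yv_y\rangle.$$

The first vector has norm $O(\sqrt{r\rho})$. The second has norm at most $\sqrt{2r\eta}$, because $\|H^{-1/2}H_y^{1/2}\|\le1$. This proves (14) at each $g_\nu$.

On any complex line, the entries of $\Psi_W(t)-\Psi_W(t)^*$ are harmonic, so its trace norm is subharmonic. Changing $\operatorname{Im}t$ conjugates the matrix by a diagonal unitary, so the norm depends only on $\operatorname{Re}t$. It is therefore convex in $\operatorname{Re}t$, and (14) follows.

**Step 5: distant blocks are small.** Keep the assumptions of Step 4, and write $\Psi_W=\Psi_W(\bar t)$. Let $X_j$ be the diagonal matrix indexed by $x\in W$ with entries $x_j$ if $j\ge1$, and $Kx_0$ if $j=0$. By (9), the bound (14) applies to $\Phi(\zeta)=e^{-r\zeta X_j}\Psi_We^{r\zeta X_j}$ for $|\zeta|\le\varepsilon$. Cauchy's formula gives

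$$-r[X_j,\Psi_W]=\frac1{2\pi\varepsilon}\int_0^{2\pi}\big(\Phi(\varepsilon e^{i\theta})-\Phi(\varepsilon e^{i\theta})^*\big)e^{-i\theta}d\theta.$$

Hence $\|[X_j,\Psi_W]\|_1\le C\sqrt{\eta\rho}\,|W|$.

Suppose that $W=W_0\cup W_1$, where $W_1$ is a translate of $W_0$. Suppose also that, for some $a$ and some $p>0$, the entries of $X_j$ are at most $a$ on $W_0$ and at least $a+p$ on $W_1$. For $x\in W_1$ and $y\in W_0$,

$$\frac1{X_j(x)-X_j(y)}=\int_0^\infty e^{-\tau(X_j(x)-a)}e^{-\tau(a-X_j(y))}d\tau .$$

It follows that each off-diagonal block of $\Psi_W$ has trace norm at most $\|[X_j,\Psi_W]\|_1/p$. With $\delta(W)=\|\Psi_W-I\|_1/|W|$, we obtain

$$\delta(W)\le\delta(W_0)+C\sqrt{\eta\rho}/p. \tag{15}$$

**Step 6: a Cantor set.** Let $\Gamma\ge1$ be a large constant. To *double* a set in direction $j$ with spacing $p$, we adjoin its translate along $e_j$ whose smallest $j$-th coordinate exceeds the current largest by $p$.

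Start from $\{0\}$. In rounds $s=1,\dots,S$, double once in each direction $j=1,\dots,m$, with spacing $\lceil\Gamma\eta(3/2)^s\rceil$. After round $s$, the side lengths are at most

$$\sum_{k=1}^s2^{s-k}\cdot2\Gamma\eta(3/2)^k\le6\Gamma\eta2^s .$$

Then, in further rounds $s=1,\dots,S_0$, double in direction $0$ with spacing $\lceil\Gamma(3/2)^s\rceil$. After such a round, the side in direction $0$ is at most $6\Gamma2^s$.

Take $S$ and $S_0$ maximal subject to $6\Gamma\eta2^S\le\varepsilon M$ and $6\Gamma2^{S_0}\le\varepsilon M$, using the value $0$ if no positive integer qualifies. The final set $W$ lies in $U$, and

$$|W|=2^{mS+S_0}\ge\Big(\frac{\varepsilon}{12\Gamma}\Big)^{m+1}\frac{M^{m+1}}{\eta^m}.$$

*Case $r\eta\le1$.* In round $s$ of the first kind, (15) applies with $\rho=6\Gamma\eta2^s$ and $p=\Gamma\eta(3/2)^s$. In round $s$ of the second kind, it applies with $\rho=6\Gamma K2^s$ and $p=\Gamma K(3/2)^s$. Since $\eta\le K$, each doubling in round $s$ raises $\delta$ by at most $C\Gamma^{-1/2}(2\sqrt2/3)^s$. These increments are summable, so $\delta(W)\le1/2$ for large $\Gamma$. As $\dim\ker\Psi_W\le\|\Psi_W-I\|_1$, we get $N\ge|W|/2$.

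*Case $r\eta>1$.* By (10) and (11), the $(x,y)$ entry of $\Psi_W$ has modulus at most $e^{r\eta-r\varepsilon|x-y|_K}$. Distinct points of $W$ are at $|\cdot|_K$-distance at least $\Gamma\eta$. So at most $(2k+3)^{m+1}$ of them lie within distance $(k+1)\Gamma\eta$ of a given point. For large $\Gamma$, the moduli of the off-diagonal entries in any row therefore sum to at most

$$\sum_{k\ge1}(2k+3)^{m+1}e^{1-\varepsilon\Gamma k}<1.$$

Hence $\Psi_W$ is nonsingular and $N\ge|W|$.

In both cases $\Gamma$ depends only on $m$, which proves (ii). ∎
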